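# Equitability up to Any Decision: Polynomial Time for Matroids, PLS-Complete Otherwise

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents may value goods at zero, equitability up to any good (EQx) can force a planner to waste goods. We study a version of EQx that avoids waste and extends to public decisions in which each issue selects a set of beneficiaries and utilities are additive. The Leximin solution always satisfies this notion, and we determine when the notion can be achieved efficiently. If the feasible sets of every issue form a matroid, then any outcome can be turned into an equitable one that is at least as good in the Leximin order. An elementary auction does this in pseudopolynomial time, and a recent solver for contraction maps makes it polynomial. The result covers goods, chores, their mixtures, and weighted matroid congestion games with increasing affine latencies. For every fixed family of feasible sets that is not a matroid, finding an equitable outcome is PLS-complete, even with polynomially bounded values.

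## 1 Introduction

A planner who cares about *equitability* wants all agents to be about equally well off. For indivisible goods, a standard form of this goal is *equitability up to any good* (EQx): the advantage of one agent over another should disappear when any single good is removed from the richer agent's bundle. For additive valuations, a greedy algorithm achieves it (Gourvès et al., 2014).

Freeman et al. (2019) asked whether equitability is compatible with efficiency. They showed that the Leximin solution is EQx and Pareto optimal (PO) when all values are strictly positive. With zero values, even equitability up to one good can force the planner to give a good to someone who has no use for it. They also showed that an EQx and PO allocation can be arbitrarily bad for the worst-off agent. They closed by proposing extensions to public decisions, to feasibility constraints, and to mixtures of goods and chores.

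Their Leximin argument suggests a way forward. It uses only that no single transfer improves the allocation, and this idea applies to any kind of decision. Suppose that an agent would gain if one decision were changed. The planner should then be able to name an agent who would lose from the change and end up no better off than the first agent is now. We call this requirement *equitability up to any decision* (EQd). For strictly positive goods it is exactly EQx. With zero values it forbids waste, and lets an agent object only to goods that it values.

Leximin is always EQd, but it is NP-hard to compute. Repairing violations one at a time gives only an exponential bound on the running time, even for small values. We show that the complexity of EQd is decided by which groups of agents can benefit from a decision together. Throughout, utilities are additive across issues, and an agent receives either its full value for an issue or nothing. Table 1 summarizes our results, of which the main ones are the following.

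- If the feasible groups of every issue form a matroid, then **any outcome can be made EQd in polynomial time without getting worse in the Leximin order** (Theorem 1). The matroids may be given by independence oracles. The polynomial bound uses a 2026 algorithm for contraction maps. A pseudopolynomial bound is proved from scratch.

- Consequently, for private goods and chores, any approximation guarantee for the worst-off agent can be combined with EQd at no loss (Corollary 1). The theorem also yields pure Nash equilibria of weighted matroid congestion games with increasing affine latencies, without raising the maximum latency of a given profile (Corollary 2).

- Matroids are the exact boundary. For **every fixed family of feasible groups that is not a matroid, finding an EQd outcome is PLS-complete**, even with polynomially bounded values (Theorem 2). Issues that set one agent against two others already suffice.

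| Issues | EQd + PO exists | Computing an EQd outcome |
|---|---|---|
| Private goods and chores, zeros allowed | ✓ | Poly-time, no Leximin loss (Corollary 1) |
| Arbitrary matroids | ✓ | Poly-time, no Leximin loss (Theorem 1) |
| Copies of any fixed non-matroid | ✓ | PLS-complete, even for small values (Theorem 2) |

*Table 1: Summary of results. Existence is Proposition 1. The algorithms do not guarantee PO.*

**Related Work.** Barman et al. (2023) study EQx beyond additive valuations, and Hosseini and Sethia (2025) study equitability for mixtures of goods and chores. Sun et al. (2026) show that existence of an EQx allocation is NP-hard to decide when items may only go to designated agents. For chores, Freeman et al. (2020) introduce *equitability up to any duplicated chore* (DEQX), prove that Leximin satisfies it, and leave its computation open. Corollary 1 includes this case. Fair public decisions were introduced by Conitzer et al. (2017), who study proportionality. EQd is a one-issue relative of the equity axiom of Hammond (1976).

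With positive costs, DEQX allocations are the pure Nash equilibria of load balancing on unrelated machines, whose improvement dynamics were analyzed by Even-Dar et al. (2003). Feldmann et al. (2003) and Gairing et al. (2004) turn a schedule into an equilibrium without raising its makespan, for related and for restricted identical machines, respectively.

Ackermann et al. (2008, 2009) identify matroids as the boundary for fast convergence in unweighted congestion games and for existence of equilibria in weighted ones. We borrow their idea of extracting a one-for-two exchange from a non-matroid. Scheder and Tantow (2025) prove PLS-completeness for other problems with lexicographic objectives. Our auction is in the tradition of Kelso and Crawford (1982), and part of our reduction resembles the constraint logic of Hearn and Demaine (2005).

## 2 Preliminaries

**Problem instance.** There are $n$ agents and $m$ issues. Issue $j$ has a nonempty family $\mathcal F_j$ of *feasible* sets of agents, closed under taking subsets. Agent $i$ has an integer value $v_{ij}\ge 0$ for issue $j$. We write $N_j=\{i: v_{ij}>0\}$ and $V=\max_i\sum_j v_{ij}$, and assume $V\ge1$.

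**Outcome.** An outcome $B=(B_1,\dots,B_m)$ selects a set $B_j\in\mathcal F_j$ of *winners* for each issue. The utility of agent $i$ is $u_i=\sum_{j:\,i\in B_j}v_{ij}$.

**Equitability up to any decision.** If $B_j$ is replaced by $S\in\mathcal F_j$, the *gainers* are the agents in $(S\setminus B_j)\cap N_j$ and the *losers* are those in $(B_j\setminus S)\cap N_j$. The outcome is EQd if, for every issue $j$, every $S\in\mathcal F_j$ and every gainer $i$, there is a loser $k$ with
$$u_i\ \ge\ u_k-v_{kj}.$$

**Leximin order.** To compare two outcomes, sort their utilities in increasing order and compare the sorted vectors lexicographically.

**Matroids.** A family is a *matroid* if, whenever $S$ and $S'$ are feasible and $|S|<|S'|$, some agent of $S'\setminus S$ can be feasibly added to $S$. Maximal feasible sets are *bases*. A set $Z$ *spans* $i$ if adding $i$ to $Z$ does not increase the size of its largest feasible subset. We access matroids through an independence oracle, which tests feasibility.

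A private good is the matroid of sets of size at most one. A chore is the matroid of sets of size at most $n-1$, whose winners are the agents spared from it. Other examples are seats subject to nested quotas, and appointments that must be matched to time slots.

The *greedy base* for an ordering of the agents is built by scanning them in order and adding each one if feasible. An agent belongs to it exactly when its predecessors do not span it. For matroid issues we always restrict $\mathcal F_j$ to subsets of $N_j$. The restriction is again a matroid, and it affects neither utilities nor EQd.

**PLS.** This is the class of polynomial local search problems. Its standard complete problem is FLIP: given a Boolean circuit computing an integer, find an input whose value cannot be increased by flipping one bit (Johnson et al., 1988).

## 3 Results

We first settle existence, then give the algorithm for matroids, and finally show hardness for all other families.

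### 3.1 Existence of EQd Outcomes

The first observation is the transfer argument of Freeman et al. (2019), which now needs no positivity assumption.

**Proposition 1 (Existence of EQd + PO).** *A change that witnesses a violation of EQd is a strict Leximin improvement. Hence every Leximin-optimal outcome is EQd and PO.*

*Proof.* Let $t$ be the smallest utility of a gainer before the change. After the change every gainer is above $t$. So is every loser, because EQd was violated. No other utility changes. ∎

For matroids it is enough to compare pairs of agents.

**Proposition 2 (Exchange condition).** *If all issues are matroids, then $B$ is EQd if and only if every $B_j$ is a base and $u_i\ge u_k-v_{kj}$ whenever $k\in B_j$, $i\notin B_j$ and $B_j-k+i$ is a base.*

*Proof.* Enlarging $B_j$ creates a gainer and no loser, and an exchange creates exactly one of each. So the conditions are necessary. Conversely, let $i$ be a gainer for $S$. The set $B_j+i$ contains a unique minimal infeasible set, which has an element $k\notin S$. Then $k$ is a loser and $B_j-k+i$ is a base. ∎

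### 3.2 Matroid Issues

We use the following result as a black box. It is due to Fearnley (2026, Theorem 3.9 and Section 4) and builds on the recursive price search of OpenAI (2026). See Comin (2026, Sections 1, 3.4 and 4) for an account of both.

**Proposition 3 (Contraction maps).** *Let $F:[0,1]^d\to[0,1]^d$ satisfy $\|F(y)-F(z)\|_\infty\le\beta\|y-z\|_\infty$ for a given $\beta<1$. With an oracle for $F$, a point within distance $\varepsilon$ of its fixed point can be found deterministically in time polynomial in $d$, $\log\frac1\varepsilon$ and $\log\frac1{1-\beta}$.*

**Theorem 1 (Algorithm for EQd for matroid issues).** *Given an instance in which every issue is a matroid, and any outcome, one can compute an EQd outcome that is at least as good in the Leximin order in $\mathrm{poly}(n,m,\log V)$ time. Without Proposition 3, the same can be done in $\mathrm{poly}(n,m,V)$ time.*

The proof is in Sections 5.1 and 5.2, and the idea is as follows. Suppose that a poor agent is refused an issue because the current winners would be as poor without it. This justification fails if those winners later become richer, and repairing it can undo all the work done since.

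Our auction prevents this by making every bid a permanent promise. An agent competes for issues by promising that its utility will stay below a cap. Only agents at the current poverty line lower their caps, and they do so for one issue at a time. An agent that wins an issue this way is still within its cap, and nobody else gains anything. So no promise is ever broken. The process is also monotone, which lets us jump to the end of a round by computing a fixed point.

**Corollary 1 (Goods and chores).** *Consider private items and additive integer valuations of arbitrary sign. From any allocation, one can compute in polynomial time an allocation $A$ that is at least as good in the Leximin order and satisfies the following for all agents $i\ne k$ and all $j\in A_k$:*

1. *If $v_{ij}>0$, then $v_{kj}>0$ and $v_i(A_i)\ge v_k(A_k\setminus\{j\})$.*
2. *If $v_{kj}<0$, then $v_{ij}<0$ and $v_k(A_k)\ge v_i(A_i\cup\{j\})$.*

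*Proof.* Move each item, if necessary, to an agent whose value for it has the best sign (positive, then zero, then negative). This hurts nobody. Set aside the items now held at value zero.

An item with a positive value becomes a one-winner issue among the agents who value it positively. An item with only negative values becomes an issue with $n-1$ winners and values $|v_{ij}|$. For each agent, add an issue that only it can win, with values chosen so that all utilities exceed the true ones by a common constant. Now apply Theorem 1 and Proposition 2. ∎

Condition 1 is EQx for strictly positive goods, and condition 2 gives DEQX for chores. Since the minimum utility never falls, the corollary can be applied to the output of any approximation algorithm for the Santa Claus problem. Applied to the schedule of Lenstra et al. (1990), it gives a DEQX allocation whose largest cost is at most twice the optimum.

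In a *weighted matroid congestion game*, player $j$ chooses a base of its own matroid of resources and places a positive integer weight $w_{ij}$ on each chosen resource $i$. It pays the sum of the latencies of these resources.

**Corollary 2 (Congestion games).** *Suppose that resource $i$ has latency $\alpha_i y+\gamma_i$ at load $y$, for integers $\alpha_i>0$ and $\gamma_i$. From any strategy profile, one can compute in polynomial time a pure Nash equilibrium whose maximum latency is no larger.*

*Proof.* Treat resources as agents and players as issues. The winners of issue $j$ are the resources that player $j$ avoids, so they form a base of the dual matroid. Put $v_{ij}=\alpha_iw_{ij}$, and add one-agent issues so that each utility is a common constant minus the latency. By Proposition 2, no player gains by exchanging one resource in an EQd outcome. With the other players fixed, a player's cost is linear over its bases, so its base is a best response. ∎

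### 3.3 Beyond Matroids

Fix a finite nonempty family $\mathcal F$ that is closed under subsets. An *$\mathcal F$-instance* is one in which every $\mathcal F_j$ is a copy of $\mathcal F$ on some of the agents. Zero values are allowed as before.

**Theorem 2 (Hardness of EQd for every non-matroid).** *If $\mathcal F$ is not a matroid, then finding an EQd outcome of an $\mathcal F$-instance is PLS-complete, even when all values are polynomially bounded.*

Thus, unless all of PLS is solvable in polynomial time, there is not even a pseudopolynomial algorithm for any non-matroid.

The proof is in Sections 5.3 and 5.4. Under EQd, poorer agents take precedence over richer ones. Information therefore flows easily from poor agents to rich ones, which lets us evaluate circuits. Local search also needs feedback in the other direction. We build a *latch* that provides a weak form of it: whenever rich agents hold a witness for a condition, some witness for that condition appears among much poorer agents. One latch for each bit of the objective suffices to encode FLIP.

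## 4 Discussion

We have shown that the local guarantee behind Leximin can be computed efficiently for matroid issues, and that it is PLS-complete for every other fixed family. In the matroid case it costs the worst-off agent nothing, so a planner can optimize first and restore equitability afterwards.

Three questions remain. The polynomial inherited from Proposition 3 has a very large degree, and a combinatorial polynomial-time algorithm would be preferable. We have not classified public decisions in which an agent has several distinct positive values for the alternatives of one issue. Finally, we do not know whether Theorem 2 survives when EQd is relaxed by a constant factor.

## References

- H. Ackermann, H. Röglin, B. Vöcking. On the impact of combinatorial structure on congestion games. *JACM*, 2008.
- H. Ackermann, H. Röglin, B. Vöcking. Pure Nash equilibria in player-specific and weighted congestion games. *Theoretical Computer Science*, 2009.
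- S. Barman, U. Bhaskar, Y. Pandit, S. Pyne. Nearly equitable allocations beyond additivity and monotonicity. arXiv:2312.07195, 2023.
- C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
- V. Conitzer, R. Freeman, N. Shah. Fair public decision making. *EC*, 2017.
- E. Even-Dar, A. Kesselman, Y. Mansour. Convergence time to Nash equilibria. *ICALP*, 2003.
- J. Fearnley. Preprint, 2026. Cited as reported in Comin (2026), where it is reference [5].
- R. Feldmann, M. Gairing, T. Lücking, B. Monien, M. Rode. Nashification and the coordination ratio for a selfish routing game. *ICALP*, 2003.
- R. Freeman, S. Sikdar, R. Vaish, L. Xia. Equitable allocations of indivisible goods. *IJCAI*, 2019.
- R. Freeman, S. Sikdar, R. Vaish, L. Xia. Equitable allocations of indivisible chores. arXiv:2002.11504, 2020.
- M. Gairing, T. Lücking, M. Mavronicolas, B. Monien. Computing Nash equilibria for scheduling on restricted parallel links. *STOC*, 2004.
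- L. Gourvès, J. Monnot, L. Tlilane. Near fairness in matroids. *ECAI*, 2014.
- P. Hammond. Equity, Arrow's conditions, and Rawls' difference principle. *Econometrica*, 1976.
- R. Hearn, E. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science*, 2005.
- H. Hosseini, A. Sethia. Equitable allocations of mixtures of goods and chores. arXiv:2501.06799, 2025.
- D. Johnson, C. Papadimitriou, M. Yannakakis. How easy is local search? *JCSS*, 1988.
- A. Kelso, V. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 1982.
- J. K. Lenstra, D. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 1990.
- OpenAI. Preprint, 2026. Cited as reported in Comin (2026), where it is reference [12].
- D. Scheder, J. Tantow. PLS-complete problems with lexicographic cost functions: Max-$k$-SAT and Abelian permutation orbit minimization. Preprint, 2025.
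- A. Schrijver. *Combinatorial Optimization*. Springer, 2003.
- A. Sun, R. Wang, B. Li. Fair orientations: Proportionality and equitability. arXiv:2602.18098, 2026.

## 5 Appendix

We write $\mathbf 1[P]$ for the indicator of a statement $P$. Vectors and matrices are compared coordinatewise.

### 5.1 Proof of Theorem 1

#### Auction Preliminaries

**Bids and scores.** The *shortfall* of agent $i$ is $\ell_i=V-u_i\in[0,V]$. Each agent has an integer *counter* $x_i\ge0$, which determines its *bids* and *scores*:
$$b_{ij}=\left\lfloor\frac{x_i+j-1}{m}\right\rfloor,\qquad s_{ij}=b_{ij}+v_{ij}.$$
The bids of one agent differ by at most one and sum to $x_i$. Increasing $x_i$ by one raises exactly one bid, and that bid was a smallest one.

**The induced outcome.** A round of the auction has an integer *level* $T$ and a *reference outcome* $H$ consisting of bases. For $i\in N_j$, the pair $(i,j)$ is *closed* if $s_{ij}\ge T$, and *open* otherwise. We also say that agent $i$ is closed or open for $j$. Issue $j$ orders $N_j$ as follows:

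1. first, the closed agents in $H_j$;
2. then, the other closed agents;
3. last, the open agents by decreasing score.

Remaining ties favor the smaller index. The *induced outcome* $B(x)$ consists of the greedy bases for these orders. During the auction, shortfalls refer to $B(x)$.

**Needy agents.** Agent $i$ *misses* issue $j$ if $i\in N_j\setminus B_j(x)$. It is *needy* if $\ell_i\ge T$ and it misses an issue for which it is open.

#### Description of the Algorithm

The input is an outcome $H$ consisting of bases. Let $T_1$ be its largest shortfall.

> Set $x=0$. For each level $T$ in a sequence $T_1>T_2>\dots$ that ends at $0$, run a round:
>
> - While some agent $i$ is needy, increase $x_i$ by one.
> - Replace $H$ by $B(x)$.
>
> Return $H$.

Scores rise and levels fall, so closed pairs stay closed. A round after the first is *quiet* if it ends with the same closed pairs as the previous round. The sequence of levels is *admissible* if every round after the first either lowers the level by exactly one or is quiet. In particular, $T_1,T_1-1,\dots,0$ is admissible.

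#### Analysis of the Algorithm

**Lemma 1 (Monotonicity).** *Within a round, increasing $x_i$ can only enlarge the set of issues won by $i$ and shrink the sets won by others. If the round starts at $x^0$ and nobody is needy at $y\ge x^0$, then $x\le y$ throughout the round.*

*Proof.* Increasing $x_i$ can only move $i$ earlier in each order, and it preserves the relative order of the others. So $i$ can only lose predecessors, and the others can only gain them. This proves the first claim.

For the second, suppose that $x\le y$, that $x_i=y_i$, and that $i$ is needy at $x$. At $y$, agent $i$ is open for the same issues and misses at least the same ones. So it is needy at $y$, a contradiction. ∎

**Lemma 2 (Promises are kept).** *At all times, $\ell_i\ge b_{ij}$ for all $i$ and $j$. In particular, $x_i\le mV$.*

*Proof.* This holds at $x=0$. Suppose that a needy agent $i$ raises its bid for issue $j$ from $b$ to $b+1$. The other agents' shortfalls do not fall, and all bids of $i$ are now at most $b+1$. There are two cases.

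- If $i$ does not newly win $j$, its shortfall is still at least $T$. It was open for some issue, so $T\ge b+1$.
- If $i$ newly wins $j$, the order for $j$ has changed. So $(i,j)$ was open, that is, $b+v_{ij}<T$. The new shortfall is at least $T-v_{ij}\ge b+1$.

Finally, starting a new round at any lower level leaves the induced outcome unchanged. Indeed, the agents now closed for $j$ form a prefix of the old order, and the old winners in that prefix span it. The new order puts these winners first and leaves everything after the prefix unchanged. ∎

By Lemmas 1 and 2, every round terminates, and it ends at the least $y\ge x^0$ at which nobody is needy.

**Lemma 3 (End of a round).** *At the end of a round with level $T$ and reference outcome $H$:*

*(a) An agent with $\ell_i\ge T$ wins every issue that it wins in $H$, and is closed for every issue that it misses.*

*(b) The closed winners of an issue span all of its closed agents, and they win that issue at all later times.*

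*Proof.* The closed agents in $H_j$ come first and form a feasible set, so they all win. An agent with $\ell_i\ge T$ is not needy, so it also wins every issue for which it is open. This gives (a).

The closed agents form a prefix of the order, so the winners among them span it. These winners remain closed and belong to the next reference outcome. Induction on the rounds gives (b). ∎

**Lemma 4 (Correctness).** *For any admissible sequence of levels, the output is EQd. No shortfall in it exceeds $T_1$, and an agent with shortfall $T_1$ in the output also had shortfall $T_1$ in the input.*

*Proof.* Fix an agent $i$ with final shortfall $L$. Apply Lemma 3(a) backwards, starting from the last round. It shows that at the start and at the end of every round of level at most $L$, agent $i$ wins in $H$ only issues that it wins in the output. At those times its shortfall is therefore at least $L$. If $L\ge T_1$, this applies to the input, which proves the second sentence.

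Let $B$ be the output, and let $i$ be a gainer when $B_j$ is replaced by $S$. Consider the first round whose level $T$ is at most $L$, and let $Z$ be the set of agents closed for $j$ at its end. At that time $i$ misses $j$ and has shortfall at least $T$. Hence $i\in Z$ by Lemma 3(a).

By Lemma 3(b), $B_j\cap Z$ spans $i$. Since $S$ is feasible and contains $i\notin B_j$, some $k\in B_j\cap Z$ is not in $S$. This agent is a loser.

We claim that $s_{kj}\ge L$. This is clear if $T=L$. If $T<L$, the previous level exceeded $L$, so the round was quiet and $(k,j)$ was already closed at that previous level. Lemma 2 now gives
$$\ell_k+v_{kj}\ \ge\ s_{kj}\ \ge\ L,$$
which says that $u_i\ge u_k-v_{kj}$. ∎

With the levels $T_1,T_1-1,\dots,0$, there are at most $V+1$ rounds and $nmV$ increments. The running time is then pseudopolynomial. Section 5.2 proves the following improvement.

**Lemma 5 (Running time).** *The output for some admissible sequence of levels can be computed in $\mathrm{poly}(n,m,\log V)$ time.*

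*Proof of Theorem 1.* Extend each set of winners to a base, and call the resulting outcome $H$. We use recursion on $n$. If $n=1$, then $H$ is EQd.

Otherwise, let $i$ be a poorest agent, with utility $t$. Remove $i$ by contracting it in the matroids of the issues it wins and deleting it from the others. Solve the smaller instance recursively, starting from $H$ without $i$. Then restore $i$ to the issues it won. The resulting outcome $H'$ consists of bases and is at least as good as $H$ in the Leximin order. Agent $i$ is still a poorest agent. If $H'$ is EQd, return it.

If not, Proposition 2 gives a violated exchange. Its loser is not $i$, because $i$ is poorest. It must involve $i$, since otherwise it would be a violated exchange of the smaller instance. So its gainer is $i$.

Perform this exchange. Nobody is now below $t$, and fewer agents are at $t$ than in $H$. Run the auction on this outcome. By Lemma 4, the output is EQd and retains both properties, so it is strictly better than $H$ in the Leximin order.

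The auction is run at most $n$ times, which gives both time bounds. ∎

### 5.2 Proof of Lemma 5

We first speed up a single round and then reduce the number of rounds.

**Lemma 6 (One round).** *The counters $x^*$ at the end of a round can be computed in $\mathrm{poly}(n,m,\log V)$ time.*

*Proof.* **Step 1: a formula for neediness.** The predecessors of an agent $i$ that is open for $j$ are the agents $k\ne i$ with $s_{kj}+\mathbf 1[k<i]>s_{ij}$. Hence $i$ is open for $j$ and misses it exactly when $b_{ij}<\tau_{ij}(b)$, where
$$\tau_{ij}(b)=\max\Big\{0,\ \max_{Z}\ \min\Big(T,\ \min_{k\in Z}\big(b_{kj}+v_{kj}+\mathbf 1[k<i]\big)\Big)-v_{ij}\Big\}.$$
Here $Z$ ranges over the subsets of $N_j\setminus\{i\}$ that span $i$. Empty maxima are $-\infty$ and empty minima are $+\infty$.

Let $D_i(x)$ be the set of issues $j$ that $i$ would miss even if $(i,j)$ were closed. It depends only on which other agents are closed, and it grows with $x$. Agent $i$ misses exactly the issues in $D_i(x)$ and those with $b_{ij}<\tau_{ij}(b)$.

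Call a nonempty set $J$ of issues valued by $i$ *sufficient* if missing exactly the issues in $J\cup D_i(x)$ gives $i$ a shortfall of at least $T$. Then $i$ is not needy if and only if
$$\text{every sufficient } J \text{ contains an issue } j \text{ with } b_{ij}\ge\tau_{ij}(b). \tag{1}$$

**Step 2: freezing the sets $D_i$.** Suppose that $x^0\le x\le x^*$, where $x^0$ is the start of the round. Fix the sufficient sets as they are at $x$. Step 3 computes the least counter vector $y\ge x$ that satisfies (1) for all agents with these fixed sets.

Sets that are sufficient at $x$ are sufficient at $x^*$, so $y\le x^*$. If $D_i(y)=D_i(x)$ for all $i$, then nobody is needy at $y$, and so $y=x^*$. Otherwise we repeat from $y$. The sets $D_i$ can grow at most $nm$ times in total.

**Step 3: a fixed-point problem.** For an integer $\tau$, the inequality $b_{ij}\ge\tau$ at counters $y$ means $y_i\ge m\tau-j+1$. So (1) reads
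$$y_i\ \ge\ \max_J\min_{j\in J}\,(m\tau_{ij}-j+1).$$
The maps $\rho_l(a)=\lfloor (a+l-1)/m\rfloor$ for $l\in[m]$ are nondecreasing and sum to $a$. An inequality between integers therefore holds exactly when it holds after applying each $\rho_l$. Also, $\rho_l(m\tau-j+1)=\tau-\mathbf 1[l<j]$.

Let $b^x$ be the bid matrix of $x$. For real $n\times m$ matrices $b$, define
$$G_{il}(b)=\max\Big\{b^x_{il},\ \ \max_{j\in[m]}\big(b_{ij}-\mathbf 1[l<j]\big),\ \ \max_J\min_{j\in J}\big(\tau_{ij}(b)-\mathbf 1[l<j]\big)\Big\}.$$
For an integer matrix $b$, the condition $G(b)\le b$ says three things. The middle term says that each row is nondecreasing and varies by at most one, so $b$ is the bid matrix of some counters. The first term says that these counters are at least $x$. The last term says that (1) holds.

The map $G$ is built from minima, maxima, integer constants and integer shifts. It is thus monotone and nonexpansive in the sup norm. Its integer solutions of $G(b)\le b$ are closed under minima and include the bid matrix of $x^*$. So there is a least one, $b^*$, and its entries lie in $[0,V]$. This is the matrix we need.

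We can evaluate $G$ in polynomial time. Spanning sets and sufficient sets are both closed under supersets. So each max–min is found by sorting its terms in decreasing order and taking the shortest prefix that spans $i$, or that is sufficient.

**Step 4: discounting.** Put $\delta=1/(5nm)$ and $\beta=1-\delta/V$. The map $F(b)=\beta\min(V,G(b))$ is a monotone $\beta$-contraction of $[0,V]^{n\times m}$. Since $F(b^*)\le b^*$, its fixed point $z$ satisfies $z\le b^*$. Hence $G(z)\le V$, so $z=\beta G(z)$ and $G(z)\le z+\delta$.

Choose $\theta\in[0,\frac14]$ such that $\lfloor z_{ij}+\theta+\delta\rfloor=\lfloor z_{ij}+\theta\rfloor$ for all $i,j$. This is possible because each entry excludes a set of measure at most $\delta$. The map $a\mapsto\lfloor a+\theta\rfloor$ fixes integers and commutes with minima, maxima and integer shifts. Therefore
$$G(\lfloor z+\theta\rfloor)=\lfloor G(z)+\theta\rfloor\le\lfloor z+\theta\rfloor.$$
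Minimality of $b^*$ gives $b^*-\frac14\le z\le b^*$. We rescale the cube, approximate $z$ to within $\frac18$ by Proposition 3, and round each entry to the nearest integer. The result is $b^*$. ∎

*Proof of Lemma 5.* Run the first round. Now suppose that a round of level $T>0$ has just ended. Call a level below $T$ *good* if a round at that level, started from the current state, would be quiet. Call $T$ good as well. Lemma 6 lets us test any level.

If $0$ is good, run that round and stop. Otherwise, binary search finds a good level $T'$ such that $T'-1$ is not good. Run the round at level $T'$ (unless $T'=T$), and then the round at level $T'-1$. These steps are admissible.

We claim that the last of these rounds is not quiet. Suppose that it is, and that it ends at counters $y$. Then the closed pairs have not changed since the end of round $T$. By Lemma 3(b), neither have the closed winners. So the orders at counters $y$ and level $T'-1$ are the same whether the reference outcome comes from round $T$ or from round $T'$. In both cases nobody is needy at $y$. By Lemma 1, a round at level $T'-1$ run directly after round $T$ ends at counters at most $y$, and so it is quiet. This contradicts the choice of $T'$.

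Every repetition except the last thus closes a new pair. There are at most $nm+1$ repetitions, each using Lemma 6 $O(\log (V+1))$ times. ∎

### 5.3 Proof of Theorem 2

Membership in PLS follows from Proposition 1. The neighbors of an outcome are its one-issue changes, and the objective is the sorted utility vector read as a number in base $V+1$. For hardness we use an intermediate problem.

**Switch systems.** Each agent has an integer *base load*. A *switch* has two disjoint nonempty *sides*, containing at most three agents in total, and a nonnegative integer weight for each of these agents. A state *charges* every switch to one of its sides. The *load* $\ell_i$ of an agent is its base load plus its weights in the switches charged to its side.

The *price* of a side is the largest load among its agents when the switch is charged to that side and all other switches are unchanged. A state is *stable* if every switch is charged to a side of minimum price.

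**Lemma 7.** *If $\mathcal F$ is not a matroid, then finding a stable state reduces to finding an EQd outcome of an $\mathcal F$-instance. Polynomially bounded numbers remain polynomially bounded.*

*Proof.* The matroid axiom need only be checked for pairs with $|S\setminus S'|=1$ and $|S'\setminus S|=2$ (Schrijver, 2003, Theorem 39.1). So there are a set $K$ and elements $a,b,c\notin K$ such that $K+a$ and $K+b+c$ are feasible, while $K+a+b$ and $K+a+c$ are not.

Let $M$ exceed the number of switches. For each switch, create a copy of $\mathcal F$. Put a one-agent side at position $a$, and the other side at $b$, or at $b$ and $c$. An agent with weight $w$ has value $Mw+1$. Fill all other positions with fresh agents, who have value $1$ in $K$ and value $0$ elsewhere.

For each original agent $i$, add one more copy in which $i$ is at position $a$ and everyone else has value $0$. Choose its value to be positive and to make the total value of $i$ equal to $U-M\cdot(\text{base load of } i)$, for a large common $U$.

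Consider an EQd outcome. Each original agent wins its extra issue, since that issue has no possible loser. In the issue of a switch, all of $K$ wins. Otherwise, changing to $K$ would have a gainer with utility $0$, while every loser would keep positive utility.

The original agents who win this issue therefore lie in one side. They form a whole side, or else some change would have a gainer and no loser. Charge the switch to the other side. Then $u_i=U-M\ell_i-c_i$, where $c_i<M$ counts the switches charged to $i$.

Now apply EQd to the change in which $K$ and the charged side win. For every $i$ on the charged side, it gives an agent $k$ on the other side, with weight $w_k$, such that
$$M\ell_i+c_i\ \le\ M(\ell_k+w_k)+c_k+1.$$
This switch is not counted in $c_k$, so $c_k+1<M$. Hence $\ell_i\le\ell_k+w_k$, and the state is stable. ∎

**Signals.** All statements from here on concern stable states. Let $\Omega$ be a polynomially bounded number such that $-\Omega$ is below all the other base loads and heights used below. A *signal of height $h$* is an agent with base load $-\Omega$ that has weight $\Omega+h$ in one switch and weight $0$ in all others. It is *on* at load $h$ and *off* at load $-\Omega$. A *constant* is an agent whose weights are all $0$. We use four kinds of switch.

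- A *wire* of weight $w$ from a signal $s$ to an agent $q$ has sides $\{s\}$ and $\{q\}$, with weights $0$ and $w$. If the price of $\{q\}$ is below the height of $s$, the wire is charged to $q$ exactly when $s$ is on.
- A *probe* on an agent $q$ has sides $\{q\}$, with weight $0$, and $\{o\}$, where $o$ is a new signal of height $h$. Then $o$ is on if $\ell_q>h$ and off if $\ell_q<h$. Probes on constants supply fixed truth values.
- An *OR* has sides $\{s,s'\}$ and $\{o\}$, where $o$ is a new signal lower than the signals $s$ and $s'$. Then $o$ is on exactly when $s$ or $s'$ is on.
- A *NOT* has sides $\{s,o\}$ and $\{c\}$. Here $o$ is a new signal of height $h$, the constant $c$ has load $h+1$, and the signal $s$ has height at least $h+2$. Then $o$ is on exactly when $s$ is off.

Thus a Boolean circuit with $g$ OR and NOT gates can be evaluated on signals with a loss in height of at most $2g$. The next lemma regains height.

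**Lemma 8 (Latch).** *For every Boolean circuit $C(\theta,y)$ there is an integer $N$, polynomial in its size, with the following property. Let $H\ge10N$. Suppose that the literals of $\theta$ are given by signals higher than $H+7N^2$, and those of $y$ by signals higher than $10N+2$. In polynomial time one can attach a switch system with output signals $\hat y$ of height $H$ such that, in every stable state,*
$$C(\theta,y)=1\quad\Longrightarrow\quad C(\theta,\hat y)=1.$$
*The new switches have weight $0$ on the given signals, and all numbers are polynomial in $N$, $H$ and $\Omega$.*

*Proof of Theorem 2.* Take a FLIP instance whose objective $\mathrm{val}$ has values in $\{0,\dots,2^p-1\}$. Let $\mathrm{next}(y)$ be a best neighbor of $y$, and let $C(\theta,y)$ test whether $\mathrm{val}(y)\ge\theta$. We use $p$ latches for $C$. Latch $k$ has parameter $\theta_k$, and its output $\hat y^k$ has height $H_k=(p-k+1)\Delta$.

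The latches carry out a binary search. Start from $\sigma_0=0$ and the all-zero string $y^0$, and define
$$\theta_k=\sigma_{k-1}+2^{p-k},\qquad(\sigma_k,y^k)=\begin{cases}(\theta_k,\hat y^k)&\text{if }\mathrm{val}(\hat y^k)\ge\theta_k,\\ (\sigma_{k-1},y^{k-1})&\text{otherwise.}\end{cases}$$
Every latch receives the same input $y=\mathrm{next}(y^p)$.

The literals of each $\theta_k$ and of $y$ are computed from latch outputs by circuits of some polynomial size $g$. The parameter $\theta_k$ depends only on outputs of height at least $H_k+\Delta$, and $y$ depends only on outputs of height at least $\Delta$. So $\Delta=2g+7N^2+10N+3$ meets the requirements of Lemma 8. All numbers are polynomially bounded.

In a stable state we have $\mathrm{val}(y^p)\ge\sigma_p$. Suppose that $\mathrm{val}(y)>\sigma_p$. Then $\sigma_p<2^p-1$, so some test $\mathrm{val}(\hat y^k)\ge\theta_k$ failed. For the last such $k$, we have $\theta_k=\sigma_p+1\le\mathrm{val}(y)$. Lemma 8 then says that this test succeeded, a contradiction.

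Hence $\mathrm{val}(\mathrm{next}(y^p))\le\mathrm{val}(y^p)$, so $y^p$ solves the FLIP instance. Lemma 7 completes the reduction. ∎

### 5.4 Proof of Lemma 8

**Normal form.** Write $C$ as a circuit of AND and OR gates over the literals of $\theta$ and $y$, and make all fan-out explicit. We describe the result by $N$ *joints* connected by *gates*.

A gate has either two input joints and one output joint (an AND), or one input joint and one or two output joints (a copy). Each literal has a joint. Every other joint is an output of one gate, or of two single-output copies (an OR). These gates are its *producers*. Each joint is an input of at most one gate, its *consumer*.

A literal joint is *true* if its literal is. Any other joint is true if all inputs of one of its producers are true. Number the joints so that the inputs of each gate precede its outputs, and so that joint $N$ is a non-literal joint carrying the value of $C$.

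**Joints and gates.** Each joint is an agent. Each gate is a switch whose sides are its inputs and its outputs. Below, we also give every literal joint one producer, and give joint $N$ a consumer. A consumer is *active* if it is charged to the joint. A producer is active if it is not charged to the joint. So a gate is active exactly when it is charged to its inputs.

Let $d_q$ be the number of producers of joint $q$, and put
$$W=10N,\qquad \Lambda_q=H+7N(N+1-q),\qquad w_q=\Lambda_q+3q.$$
Joint $q$ has base load $-3q-d_qw_q$. It has weight $w_q$ in its consumer and its producers, except for the pivots below. Apart from pivots and additional wires, its load is thus $-3q$ when $d_q$ of these switches are charged to it. The load is $\Lambda_q$ when all $d_q+1$ are, and we then call the joint *jammed*.

**The remaining switches.**

1. *Parameters.* The producer of the joint $q$ of a literal of $\theta$ is a wire of weight $w_q$ from the signal of the opposite literal. Since $\Lambda_q\le H+7N^2$, it is active exactly when the literal is true.

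2. *Pivots.* Each bit $y_t$ has a switch called its pivot. One side is the joint of $\neg y_t$. The other side is the joint of $y_t$ together with a new agent $R_t$. The pivot is the producer of both joints. It *stores* a value for $y_t$, namely the one in which the literal on its charged side is false. Truth of joints always refers to the stored values. The pivot's weight at joint $q$ is $w_q+3q+W$, so alone it gives load $W$.

3. *Inputs.* The joint of each literal of $y$ receives a wire of weight $2$ from the signal of that literal.

4. *Agreement.* Put a probe of height $W+1$ on the joint of each literal of $y$. Let `agree` be the negated OR of these probes, a signal of height above $8N$. Each non-literal joint $q$ receives a wire of weight $6q$ from `agree`.

5. *Flag.* The consumer of joint $N$ is a switch called the flag. One side consists of joint $N$ and a new signal $z$ of height $H+1$. The other side is a constant of load $H+2$. So $z$ is on exactly when the flag is active.

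6. *Outputs.* Each bit has a switch with sides $\{z\}$ and $\{R_t,\hat y_t\}$, where $\hat y_t$ is a new signal of height $H$. Agent $R_t$ has base load $-H$, weight $H$ in this switch, and weight $H+W$ in the pivot.

Fix a stable state.

**Claim 1.** *No joint is jammed, and every joint with an active producer is true.*

If $q$ is jammed, its consumer is charged to a side of price at least $\Lambda_q$. If the consumer is a gate, its other side consists of non-literal joints $q'>q$, whose loads never exceed $\Lambda_{q'}+6q'<\Lambda_q$. If it is the flag, the other side has price $H+2<\Lambda_N$. Either case contradicts stability.

So every input of an active gate has an active producer. The second statement follows by induction along the numbering.

By Claim 1, the joint of a literal of $y$ has load at most $W+2$, even counting its input wire. A non-literal joint has load at most $3N$, even counting its wire from `agree`. So the wires in items 3 and 4 are charged to their joints exactly when their signals are on.

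The joint of a literal of $y$ therefore has load $W+2$ if the literal is stored as false but is true in the input. Otherwise its load is at most $W$. Hence `agree` is on exactly when the stored string equals $y$.

**Claim 2.** *If `agree` is on, then every true joint has an active producer.*

Let $q'$ be the first counterexample. It is not a literal joint. All its producers are charged to it, as is the wire from `agree`, so its load is at least $3q'$.

One of its producers has only true inputs, and each of these inputs has an active producer. If that gate were charged to its inputs, each input $q$ would have load at most $3q<3q'$. So the gate is charged to its more expensive side, a contradiction.

**Claim 3.** *If `agree` is off and the flag is inactive, then every gate is inactive.*

We use one observation twice. A joint $q$ with an active consumer and at most one active producer has load at least $-3q$.

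First, no joint has two active producers. Otherwise, let $q'$ be the first such joint, and let $q$ be the input of one of its producers. That producer currently has price at least $-3q$. Its only output is $q'$, where its price would be at most $-3q'$. This contradicts stability.

Now suppose that some gate is active, and choose one with the largest-numbered input $q$. Its current price is at least $-3q$. None of its outputs $q'$ has an active consumer. So charging the gate to its outputs gives each of them load at most $-3q'<-3q$, again a contradiction.

**Claim 4.** *If $C(\theta,y)=1$, then the flag is active.*

Suppose not. Then $z$ is off, so every output switch is charged to $z$.

Assume that `agree` is off. By Claim 3, no gate is active. For each pivot, the side of the literal that is true in $y$ then has price $W+2$, and the other side has price $W$. So the stored string is $y$, and `agree` is on, a contradiction.

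Thus `agree` is on, the stored string is $y$, and joint $N$ is true. By Claim 2, this joint has an active producer. Activating the flag would then have price $H+1<H+2$, which contradicts stability.

To finish the proof, assume that $C(\theta,y)=1$. By Claim 4, the flag is active. By Claim 1, joint $N$ has an active producer and is true. So the stored string satisfies $C(\theta,\cdot)$.

Since $z$ is on, the side $\{z\}$ of each output switch has price $H+1$. The other side has price $H$ if the stored bit is $1$, and price $H+W$ if it is $0$. Hence $\hat y$ equals the stored string, and $C(\theta,\hat y)=1$. ∎
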